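# Reed–Solomon Codes below the Minimum Extension Degree: How Many Repairs Must Miss the Cut-Set Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider Reed–Solomon codes of length $n$ and dimension $k$ over $\mathbb F_{q^\ell}$, repaired $\mathbb F_q$-linearly from $d$ helpers, where $3\le k<d<n$. Put $s=d-k+1$, and let $Q_s(n)$ be the least product of $n$ pairwise coprime integers that are all at least $s$. Fix $0<\eta<1$. Li proved that, for large $d$ and $n\le(1-\eta)d^2$, the least degree at which every repair can meet the cut-set bound is $sQ_s(n)$.

We determine how far the word "every" can be relaxed. If $d\to\infty$ and $d^{1+\eta}\le n\le(1-\eta)d^2$, then the least fraction of repair instances missing the bound, among codes with $\ell<sQ_s(n)$, is
$$
\exp\!\left(-(1+o(1))\,d\,\Psi\!\left(\frac{n\log n}{2d^2\log(n/d)}\right)\right),
$$
uniformly in $q$ and $k$. The function $\Psi$ is explicit, with slope $(\log 2)^2$ at zero and limit $1$ at one.

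We also find the limiting optimal fraction under the constraint $\log\ell\le\lambda d\log d$, for fixed $\lambda>0$, $n\le q^d$, and $d/n$ tending to a limit below one. For larger budgets we find its exponent in specified ranges. The main tool is an inequality that reduces counting the transversals of an arbitrary set family to the case of disjoint sets.

## I. Introduction

### A. Repair from Most Helper Sets

Let $K=\mathbb F_q$ and $F=\mathbb F_{q^\ell}$, and let $A\subseteq F$ have $n$ elements. The Reed–Solomon (RS) code of dimension $k$ on $A$ stores the values of a polynomial of degree less than $k$. Throughout, $3\le k<d<n$ and $s=d-k+1$.

A *repair instance* $(c,H)$ consists of an erased coordinate $c\in A$ and a set $H\subseteq A\setminus\{c\}$ of $d$ helpers. By the cut-set bound [1], the helpers must send at least $d\ell/s$ symbols of $K$. We call the instance *optimal* if some $K$-linear scheme sends exactly this amount, and *exceptional* otherwise. Let $\varepsilon(A)$ be the fraction of instances that are exceptional.

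An exceptional instance can still be repaired by downloading $k$ whole symbols. It is therefore natural to accept a few such instances in exchange for a smaller extension degree.

### B. Previous Results and the Counting Problem

Guruswami and Wootters [2] described linear repair in terms of the dual code. Tamo, Ye, and Barg [3] obtained RS codes with $\varepsilon(A)=0$. The least degree of such a code is governed by
$$
Q_s(n)=\min\Big\{\prod_{i=1}^n g_i:\ g_i\ge s,\ \gcd(g_i,g_j)=1\ (i\ne j)\Big\},\qquad Q_s(0)=1.
$$
Degree $sQ_s(n)$ always suffices. Fang, Qiu, Xia, and Fu [5] proved it necessary when $4(n+1)\le d(d+2)$. Li [4] proved it necessary for $n\le(1-\eta)d^2$ and large $d$, and this range is asymptotically the largest possible [4], [5].

These results show that a code of smaller degree has at least one exceptional instance. They leave open how many it has. For $d=n-1$, the count is treated in [4, Theorem 11]. For $d<n-1$, the conclusion of [4] asks for the maximum of
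$$
N^{(d)}_{\rm cs}(A)=(1-\varepsilon(A))\,n\binom{n-1}{d}.
$$
We study this question asymptotically, with $\ell$ bounded above instead of prescribed. A different relaxation, in which each erased node avoids a designated set of helpers, appears in [6].

### C. Related Work

Our constructions come from set systems in which a member is rarely contained in the union of $d$ others. Such systems underlie Bloom filters [10] and nonadaptive group testing. The constant $(\log2)^2$, the random designs of Section III, and converse bounds for independent sampling are known in that setting [11]–[13]. The designs made of lines go back to Kautz and Singleton [16].

Alon, Gilboa, and Gueron [14] studied the covering probability for independently drawn sets. Hunter, Milojević, Sudakov, and Tomon [15] determined it up to a constant factor in the exponent. Independent draws allow repetitions, which alone contribute probability at least $1/n$. Our coordinates are distinct, and the probabilities of main interest are much smaller than $1/n$.

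The Erdős–Frankl–Füredi conjecture on cover-free families was proved asymptotically by Huang and Liu [9] and in full by Hu and Zhang [8]. The weighted covering inequality of [8] is the main combinatorial input to [4], where it supplies a single small transversal. Theorem 8 below is a counting version of that inequality. We take from [4] and [5] the use of three reference points and deletion factors.

### D. Our Results

Define
$$
\varepsilon_q(n,k,d;L)=\min\{\varepsilon(A):\ \ell\le L,\ A\subseteq\mathbb F_{q^\ell},\ |A|=n\},
$$
with value $1$ if no such set exists. All limits are taken along arbitrary parameter sequences with $d\to\infty$. In particular, $q$ and $k$ may vary freely. Logarithms are natural unless a base is shown.

Put $\gamma=(\log 2)^2$. For $0<\alpha<1$, let
$$
\Psi(\alpha)=
\begin{cases}
2(1-\zeta)+\log\zeta, & \alpha\le\frac1{4\gamma},\quad \zeta=\frac{1+\sqrt{1-4\gamma\alpha}}2,\\[4pt]
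1-\zeta+(1-\sqrt\alpha)\log\zeta, & \alpha\ge\frac1{4\gamma},\quad \zeta=1-e^{-\zeta/\sqrt\alpha}>0.
\end{cases}
\tag{1}
$$
Our main result gives the tolerance of the formula $sQ_s(n)$.

**Theorem 1.** Fix $0<\eta<1$, and suppose $d^{1+\eta}\le n\le(1-\eta)d^2$. Put
$$
\beta=\frac{\log n}{2\log(n/d)},\qquad \Gamma=d\,\Psi(\beta n/d^2).
$$
Then
$$
\varepsilon_q\big(n,k,d;\,sQ_s(n)-1\big)=e^{-(1+o(1))\Gamma}.
$$

In this range, for fixed $\xi>0$ and large $d$, the minimum degree is still exactly $sQ_s(n)$ when a fraction $e^{-(1+\xi)\Gamma}$ of instances may be exceptional. It is strictly smaller when a fraction $e^{-(1-\xi)\Gamma}$ is allowed. Table I gives the two principal cases.

**Table I.** Exceptional instances when $\ell<sQ_s(n)$, for fixed $0<\theta,\alpha<1$ and large $d$.

| Length | Li [4] | Sharp exponent $\Gamma$, asymptotically |
|---|---|---|
| $n\sim d^{1+\theta}$ | at least one exists | $(\log2)^2\,\frac{1+\theta}{2\theta}\,d^\theta$ |
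| $n\sim\alpha d^2$ | at least one exists | $\Psi(\alpha)\,d$, with $\Psi(\alpha)\to1$ as $\alpha\to1$ |

For a general budget $L$, write
$$
m=\frac{\log L}{\log\log L},\qquad\text{so that}\qquad\log L\sim m\log m.
$$

**Theorem 2.** Fix $0<\eta<1$. If $m/d\to\infty$ and $m\le(1-\eta)\min\{n,d^2\}$, then
$$
\varepsilon_q(n,k,d;L)\ge\exp\big(-(1+o(1))\,d\,\Psi(m/d^2)\big).
$$
The exponent is attained in each of the following cases:

1. $m=o(d^2)$ and $n\le q^d$, where it equals $(\gamma+o(1))m/d$;
2. $m\le0.44\,d^2$ and $n\le d^2$.

Substituting $m=n$ here would miss the factor $\beta$ in Theorem 1. That factor is arithmetic: close to $sQ_s(n)$, a small group of coordinates can give up its large primes in exchange for a greater number of extra powers of small primes.

When $m$ is proportional to $d$, the optimal fraction has a limit. For $0\le\delta<1$, define
$$
h_0(x)=1-e^{-x}\quad(x>0),\qquad
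h_\delta(x)=1-(1-\delta)^{x/\delta-1}\quad(\delta>0,\ x\in\{\delta,2\delta,\ldots\}),
$$
and
$$
\Phi_\delta(\lambda)=\inf\Big\{\mathbb E\prod_j h_\delta(x_j):\ \mathbb E\sum_j\frac1{x_j}\le\lambda\Big\}.
\tag{2}
$$
The infimum is over finitely supported distributions on finite tuples from the domain of $h_\delta$, including the empty tuple.

**Theorem 3.** If $m/d\to\lambda\in(0,\infty)$, $d/n\to\delta\in[0,1)$, and $n\le q^d$, then
$$
\varepsilon_q(n,k,d;L)\to\Phi_\delta(\lambda).
$$
In particular,
$$
\begin{aligned}
\Phi_\delta(\lambda)&=\max\{0,1-\delta\lambda\} &&(\delta\ge1/2),\\
\Phi_0(\lambda)&=1-\lambda/e &&(\lambda\le1),\\
\Phi_0(j/\log2)&=2^{-j} &&(j=1,2,\ldots).
\end{aligned}
\tag{3}
$$

### E. Organization of the Paper

Section II collects the repair criteria and the properties of $\Psi$ and $\Phi_\delta$. Section III constructs the codes. Section IV proves the counting inequality, and Section V applies it to obtain the lower bounds. Section VI lists the cases left open.

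## II. Preliminaries

This section states the results we use from earlier work and analyzes the two limiting functions.

### A. Notation and Repair Criteria

We write $p_j$ for the $j$th prime and $v_p$ for the $p$-adic valuation. For $Y\subseteq F$ with $|Y|\ge3$, let $T(Y)$ be the field generated over $K$ by the cross ratios of points of $Y$.

**Proposition 4** ([4]; see also [5]).

(a) [4, Lemma 10] If $(c,H)$ is optimal, then $s\mid\ell$, $T(H)\subseteq\mathbb F_{q^{\ell/s}}$, and $[T(H\cup\{c\}):T(H)]\ge s$.

(b) [4, Lemma 2] Send a three-point set $C\subseteq A$ to $\{0,1,\infty\}$ by a projective transformation. For $i\in A\setminus C$, let $a_i$ be the degree over $K$ of the image of $i$. Then $a_i\mid\ell$ and
$$
[T(C\cup J):K]=\operatorname{lcm}(a_j:j\in J)\qquad(J\subseteq A\setminus C).
$$

(c) [4, Section III-A] If $\ell=st$, $H\cup\{c\}\subseteq\mathbb F_{q^t}$, and $c$ has degree at least $s$ over $K(H)$, then $(c,H)$ is optimal.

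(d) [4, Lemma 9] With $\mathfrak p=p_{2n}$, we have $Q_s(j)\le\mathfrak p\,Q_s(j-1)$ for $1\le j\le n$.

Part (c) rests on the splitting-subspace theorem of Aggarwal and Ram [7]. By the prime number theorem, $\log\mathfrak p\sim\log n$.

Optimality of an instance does not depend on the points outside $H\cup\{c\}$. Hence, for $d<n'\le n$, the fraction $\varepsilon(A)$ is the average of $\varepsilon(A')$ over the $n'$-subsets $A'\subseteq A$. Lower bounds at length $n'$ therefore also hold at length $n$.

A *$\rho$-sample* of a finite set contains each element independently with probability $\rho$. Conditioned on its size, it is a uniform subset of that size.

### B. The Limiting Functions

Put
$$
f(u)=-\log(1-e^{-u}),\qquad I(\zeta)=\zeta-1-\log\zeta,
$$
and
$$
\varphi(0)=0,\qquad
\varphi(u)=\begin{cases}uf(u),&0<u\le\log2,\\ \gamma,&u\ge\log2.\end{cases}
$$

**Lemma 5.** The function $\varphi$ is concave and nondecreasing, and $uf(u)\le\varphi(u)$ for all $u>0$. For $0<\alpha<1$,
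$$
\Psi(\alpha)=\max_{0<\zeta\le1}\Big\{\frac\alpha\zeta\,\varphi\Big(\frac\zeta{\sqrt\alpha}\Big)-I(\zeta)\Big\},
\tag{4}
$$
and the maximizer is the value $\zeta$ in (1). Moreover, $\Psi(\alpha)\ge\gamma\alpha$, and $\Psi(\alpha)/\alpha$ extends continuously to $[0,1)$ with value $\gamma$ at zero.

*Proof.* On $(0,\log2]$,
$$
(uf(u))''=\frac1{e^u-1}\Big(\frac u{1-e^{-u}}-2\Big)<0,
$$
and the first derivative vanishes at $\log2$. Also $uf(u)=\log x\log(1-x)$ with $x=e^{-u}$. Symmetry under $x\mapsto1-x$ gives $uf(u)\le\gamma$ for all $u$. This proves the first sentence.

The derivative of the expression in (4), multiplied by $\zeta$, equals
$$
1-\frac{\zeta}{1-e^{-\zeta/\sqrt\alpha}}\quad(\zeta\le\sqrt{\gamma\alpha}),
\qquad
1-\zeta-\frac{\gamma\alpha}\zeta\quad(\zeta\ge\sqrt{\gamma\alpha}).
$$
This function decreases strictly from $1-\sqrt\alpha>0$ to $-\gamma\alpha<0$. Its value at the junction is $1-2\sqrt{\gamma\alpha}$. Its unique zero is therefore the $\zeta$ in (1), and substitution proves (4).

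Taking $\zeta=1$ in (4) gives $\Psi(\alpha)\ge\gamma\alpha$. The last assertion follows from (1). ∎

We will use the following consequence: if $\alpha'\sim\alpha$ and $\limsup\alpha<1$, then $\Psi(\alpha')\sim\Psi(\alpha)$.

In Theorem 1 we have $1\le\beta\le(1+\eta)/(2\eta)$, and $\beta\to1$ whenever $n/d^2$ stays bounded away from zero. Thus $\limsup\beta n/d^2<1$, so $\Gamma$ is defined for large $d$. Also,
$$
\Gamma\ge\gamma n/d\ge\gamma d^\eta.
\tag{5}
$$

Mixing distributions in (2) shows that $\Phi_\delta$ is convex, hence continuous on $(0,\infty)$. To verify the first two lines of (3), use
$$
\prod_jh_\delta(x_j)\ge1-\sum_j(1-h_\delta(x_j)).
$$
The maximum of $x(1-h_\delta(x))$ is $\delta$ when $\delta\ge1/2$, attained at $x=\delta$. It is $1/e$ when $\delta=0$, attained at $x=1$. This gives the lower bounds, and mixtures of the corresponding one-entry tuple with the empty tuple attain them.

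For the third line, Lemma 5 gives $\prod_jh_0(x_j)\ge\exp(-\gamma\sum_j1/x_j)$. Jensen's inequality then gives $\Phi_0(\lambda)\ge e^{-\gamma\lambda}$. At $\lambda=j/\log2$, the tuple of $j$ copies of $\log2$ attains this bound.

## III. Codes with Few Exceptional Instances

This section proves the upper bounds on $\varepsilon_q$ in all three theorems. Since the claims concern arbitrary parameter sequences, we may pass to subsequences along which bounded ratios converge.

### A. From Set Systems to Codes

Given sets $X_1,\ldots,X_n$, call an instance $(c,H)$ *covered* if $X_c\subseteq\bigcup_{i\in H}X_i$.

**Lemma 6.** Fix $\xi>0$, and suppose $\liminf m/d>0$ and $n\le q^d$. Let $X_1,\ldots,X_n$ be subsets of a set of size at most $(1-\xi)m$. For large $d$, the quantity $\varepsilon_q(n,k,d;L)$ is at most the fraction of covered instances.

*Proof.* Assign distinct primes $p(x)$ to the points of the ground set, and take one further prime $p_*$. Use the smallest primes that are at least $d$. Let $t$ be their product and put $\ell=st$. Then
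$$
\log\ell\le(1-\xi+o(1))m\log m<\log L.
$$
Choose $\theta_i$ of degree $\prod_{x\in X_i}p(x)$ over $K$. Since $q^{p_*}\ge n$, we can choose $y_i\in\mathbb F_{q^{p_*}}$ successively so that the evaluation points $\theta_i+y_i$ are distinct.

Suppose $x\in X_c$ lies in no helper's set. Then all helper points lie in $\mathbb F_{q^{t/p(x)}}$ and the target does not. The target has degree $p(x)\ge s$ over that field, so Proposition 4(c) applies. ∎

For a prime $r$ and a set $Y\subseteq\mathbb F_r$ of size $w\ge2$, a *line* is the graph in $Y\times\mathbb F_r$ of an affine function. There are $r^2$ lines, and any two share at most one point.

**Lemma 7.** Fix $0<\alpha<1$. Let $\zeta$ be as in (1), and put $u=\min\{\log2,\zeta/\sqrt\alpha\}$. Suppose that $r$ is prime and
$$
r\sim\zeta d/u,\qquad wr\sim\alpha d^2,\qquad w\le r,\qquad n\le r^2,\qquad n/d\to\infty.
$$
Then some $n$ distinct lines have covered fraction at most $\exp(-(1+o(1))d\,\Psi(\alpha))$.

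*Proof.* Choose $n$ lines using only $\lceil n/r\rceil$ slopes, and fix a target line. Each of its $w$ points lies on at most $(n-1)/r$ other chosen lines. These $w$ sets of lines are disjoint.

Take a $\rho$-sample of the other lines, with $\rho=\zeta d/(n-1)$. It covers the target with probability at most
$$
\big(1-(1-\rho)^{(n-1)/r}\big)^w=\exp(-wf(u)+o(d)).
$$
By Stirling's formula, it has exactly $d$ elements with probability $\exp(-dI(\zeta)+o(d))$. The covered fraction is at most the quotient of these probabilities. Since $wf(u)\sim d(\alpha/\zeta)\varphi(\zeta/\sqrt\alpha)$, the claim follows from (4). ∎

### B. General Degree Budgets

*Proof of the upper bound in Theorem 3.* By continuity, choose a distribution in (2) with $\mathbb E\sum_j1/x_j<\lambda$ and value arbitrarily close to $\Phi_\delta(\lambda)$. Divide the coordinates into classes, one for each tuple in its support, with sizes asymptotically proportional to the probabilities.

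For each entry $x_j$ of a tuple, partition its class uniformly and independently into groups of size $\nu_j$, allowing one smaller group. Take $\nu_j=x_j/\delta$ if $\delta>0$, and $\nu_j=\lceil x_jn/d\rceil$ if $\delta=0$. Let $X_i$ consist of the groups containing $i$, labelled by their partitions. The number of groups is $d\,\mathbb E\sum_j1/x_j+o(d)$, so Lemma 6 applies.

In all but an $o(1)$ fraction of instances, $H$ contains a fraction $(1+o(1))d/n$ of each class. Fix such an instance. The target's group in the $j$th partition meets $H$ with probability at most $h_\delta(x_j)+o(1)$, independently over $j$. The expected covered fraction is thus at most $\mathbb E\prod_jh_\delta(x_j)+o(1)$. ∎

*Proof of attainment in Theorem 2.* In case 1, fix $0<\xi<1$ and put
$$
r=\lceil d/\log2\rceil,\qquad w=\lfloor(1-\xi)m/r\rfloor.
$$
Let the $X_i$ be the graphs of independent uniform functions from $\{1,\ldots,w\}$ to $\{1,\ldots,r\}$. The expected covered fraction is
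$$
\big(1-(1-1/r)^d\big)^w=\exp\big(-(1-\xi+o(1))\gamma m/d\big).
$$
Apply Lemma 6 and let $\xi\to0$.

In case 2 we have $n\le d^2\le q^d$. By case 1, we may assume $m/d^2\to\alpha_*\in(0,0.44]$. Fix $0<\alpha<\alpha_*$. Formula (1) gives $\zeta>0.696>\log2$, so $u=\log2$ in Lemma 7.

Choose a prime $r\sim\zeta d/\log2$ and put $w=\lfloor\alpha d^2/r\rfloor$. For large $d$, we have $w<d<r$ and $n\le r^2$. Apply Lemmas 7 and 6, and let $\alpha\to\alpha_*$. ∎

### C. Degrees Just below $sQ_s(n)$

In this subsection we assign distinct divisors $a_i$ of an integer $t$ to the coordinates. We choose an evaluation point of each degree $a_i$ and set $\ell=st$. By Proposition 4(c), an instance is optimal whenever
$$
\frac{a_c}{\gcd(a_c,\operatorname{lcm}_{i\in H}a_i)}\ge s.
\tag{6}
$$
The entries of a minimizing tuple for $Q_s(n)$ are distinct. Removing its $z$ largest entries therefore gives
$$
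Q_s(n)>Q_s(n-z)\,(n-z)^z\qquad(1\le z<n).
\tag{7}
$$

*Proof of the upper bound in Theorem 1.*

*Case 1: $n/d^2\to\alpha>0$.* Here $\beta\to1$. With $\zeta,u$ as in Lemma 7, we have $\zeta/u\ge\sqrt\alpha$. Hence there is a prime $r\sim\zeta d/u$ with $r^2\ge n$. Apply Lemma 7 with $w=\lfloor(n-1)/r\rfloor$.

Label the at most $n-1$ points by distinct entries of a minimizing tuple for $t=Q_s(n-1)$. Give each line the product of its labels as its degree. Every uncovered instance satisfies (6), and $t<Q_s(n)$ by (7).

*Case 2: $n/d^2\to0$.* Fix $0<\xi<1$, and put
$$
\nu=\lceil(\log2)n/d\rceil,\qquad w=\lfloor(1-\xi)\beta\nu\rfloor.
$$
Choose a prime $r\ge\beta\nu$ with $r=O(\nu)$. Take all $z=\nu r$ lines having one of $\nu$ fixed slopes. Then $z=O((n/d)^2)=o(n)$.

Let $g_1,\ldots,g_{n-z}$ be a minimizing tuple for $Q_s(n-z)$. Since $g_iQ_s(n-z-1)\le Q_s(n-z)$, Proposition 4(d) gives $g_i\le\mathfrak p$. Each $g_i$ therefore has at most $\log_2\mathfrak p$ prime divisors.

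Among the first $\lceil wr\log_2\mathfrak p\rceil$ primes, we can consequently choose distinct primes $p(x)$, one for each of the $wr$ points, so that no two divide the same $g_i$. They satisfy $\log p(x)\le(2+o(1))\log(n/d)$. Put
$$
t=Q_s(n-z)\prod_xp(x).
$$
By the definition of $\beta$,
$$
\sum_x\log p(x)\le(1-\xi+o(1))\,z\log n<z\log(n-z).
$$
Thus $t<Q_s(n)$ by (7).

Give a line $X$ the degree $\prod_{x\in X}p(x)$. Give the $i$th remaining coordinate the degree $g_ip(x)$ if some $p(x)$ divides $g_i$, and the degree $g_i$ otherwise. For this coordinate, the quotient in (6) is a multiple of $g_i$ for every helper set, so all its instances are optimal. This also shows that its degree differs from all the others. Distinct lines have distinct degrees as well.

Now let the target be a line $X$. For each $x\in X$, consider the other coordinates whose degrees are divisible by $p(x)$. They comprise $\nu-1$ lines and at most one further coordinate. These $w$ sets are disjoint.

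If $H$ misses at least $j_0=\lceil\log_2d\rceil$ of the sets, then (6) holds. An exceptional helper set must therefore meet some $w-j_0$ of them. Put $\rho=d/(n-1)$. A $\rho$-sample of the other coordinates has size $d$ with probability at least $1/n$, since $d$ is its most likely size. Conditioning on that size and taking a union bound gives
$$
\varepsilon(A)\le n\,w^{j_0}\big(1-(1-\rho)^\nu\big)^{w-j_0}
=\exp\big(-(1+o(1))w\log2\big).
$$
Here we used $(1-\rho)^\nu\to1/2$ and $w=\Omega(d^\eta)$. Finally,
$$
w\log2\sim(1-\xi)\gamma\beta n/d\sim(1-\xi)\Gamma.
$$
Let $\xi\to0$. ∎

## IV. A Counting Inequality for Transversals

This section is purely combinatorial. Fix a set $\Omega$ of size $V$. For a finite indexed family $\mathcal B=(B_x)$ of subsets of $\Omega$, put
$$
\sigma(\mathcal B)=\sum_x\frac1{|B_x|+1}.
$$
Let $P_D(\mathcal B)$ be the probability that a uniform $D$-subset of $\Omega$ is a *transversal*, that is, meets every $B_x$. For a tuple $\mathbf b=(b_1,\ldots,b_w)$ of nonnegative integers with sum at most $V$, the symbols $\sigma(\mathbf b)$ and $P_D(\mathbf b)$ refer to pairwise disjoint sets of these sizes.

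### A. Reduction to Disjoint Sets

**Theorem 8.** For every family $\mathcal B$, there is a finitely supported random tuple $\mathbf b$ with $\sum_jb_j\le V$ such that
$$
\mathbb E\,\sigma(\mathbf b)\le\sigma(\mathcal B),\qquad
P_D(\mathcal B)\ge\mathbb E\,P_D(\mathbf b)\quad(0\le D\le V).
$$
If every $B_x$ is nonempty, then every $b_j$ is positive.

*Proof.* If some $B_x$ is empty, take $\mathbf b=(0)$. Otherwise, order $\Omega$ uniformly at random. Initially every index $x$ is active, with current set $B'_x=B_x$. While an active index remains, perform step $j=1,2,\ldots$ as follows.

1. Let $\Omega_j$ be a smallest current set, breaking ties by a fixed rule. Put $b_j=|\Omega_j|$.
2. Let $\omega_j$ be the first element of $\Omega_j$ in the random order.
3. Deactivate every index whose current set contains $\omega_j$. Remove all of $\Omega_j$ from every other current set.

A current set contained in $\Omega_j$ equals $\Omega_j$ by minimality, so its index is deactivated. Current sets therefore remain nonempty. The procedure ends with disjoint sets $\Omega_1,\ldots,\Omega_w$ and a transversal $\{\omega_1,\ldots,\omega_w\}$ of $\mathcal B$.

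*The probability bound.* Each $\Omega_j$ is determined by $\omega_1,\ldots,\omega_{j-1}$. Fix a possible history $(\omega_1,\ldots,\omega_w)$, and hence its sets $\Omega_j$. This history occurs exactly when $\omega_j$ comes first in $\Omega_j$ for every $j$, which has probability $\prod_j1/b_j$.

Consider the event that the first $D$ elements of $\Omega$ meet each of these fixed sets. It has probability $P_D(\mathbf b)$ and is invariant under permutations within each $\Omega_j$. It is therefore independent of the event that the fixed history occurs. When both events occur, the first $D$ elements include all the $\omega_j$ and form a transversal of $\mathcal B$. Summing over histories gives $P_D(\mathcal B)\ge\mathbb E\,P_D(\mathbf b)$.

*The bound on $\sigma$.* The same symmetry shows that, given the earlier steps, $\omega_j$ is uniform in $\Omega_j$. Consider any active index other than the one selected. Suppose its current set has size $a\ge b_j$ and shares $i$ elements with $\Omega_j$. Its expected contribution to $\sum_{x\text{ active}}1/(|B'_x|+1)$ after the step is
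$$
\frac{1-i/b_j}{a+1-i}\le\frac{1-i/(a+1)}{a+1-i}=\frac1{a+1}.
$$
This is its contribution before the step. Hence the quantity
$$
\sum_{\text{completed steps }j}\frac1{b_j+1}+\sum_{x\text{ active}}\frac1{|B'_x|+1}
$$
does not increase in expectation. It starts at $\sigma(\mathcal B)$ and ends at $\sigma(\mathbf b)$. ∎

**Corollary 9.** A family $\mathcal B$ of nonempty subsets of $\Omega$ has a transversal of size at most $\sqrt{2V\sigma(\mathcal B)}$.

*Proof.* Some history has $\sigma(\mathbf b)\le\sigma(\mathcal B)$. By Cauchy–Schwarz, its length satisfies
$$
w^2\le\sigma(\mathbf b)\sum_j(b_j+1)\le2V\sigma(\mathcal B).\qquad∎
$$

*Remark.* The proof of Theorem 8 also works with $1/|B_x|$ in place of $1/(|B_x|+1)$. It then yields a transversal of size $w$ with $w^2\le\sum_xV/|B_x|$. This is the uniform-weight case of [8, Lemma 2.2], obtained without the structure theorem for critical hypergraphs used there.

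### B. The Estimate for Disjoint Sets

**Lemma 10.** Let $17\le D\le V$ and $D_0=D-4\sqrt D$. Let $\mathbf b$ have positive entries with sum at most $V$. Suppose $\sigma>0$ satisfies
$$
\sigma(\mathbf b)\le\sigma,\qquad \alpha:=\frac{\sigma(V+D)}{D_0^2}<1.
$$
Then
$$
P_D(\mathbf b)\ge\tfrac34\,4^{-\sigma}\exp(-D_0\Psi(\alpha)).
$$

*Proof.* Cauchy–Schwarz gives $w^2/(V+w)\le\sigma$. The left side increases with $w$, so $\alpha<1$ forces $w<D_0$. In particular, $\sum_j(b_j+1)\le V+D$.

Let $R$ be a $\rho$-sample of $\Omega$, and let $G$ be the event that it meets all $w$ disjoint sets. Conditioned on $G$, its size is a sum of independent variables: one binomial and $w$ binomials conditioned to be positive. The conditional mean is continuous in $\rho$, tends to $w$ as $\rho\to0$, and equals $V$ at $\rho=1$. Choose $\rho$ so that this mean is $D-2\sqrt D$.

Each summand has variance at most its mean. Indeed, let $Y$ be a binomial with parameters $b,\rho$ conditioned to be positive, and let $\pi$ be the probability of the conditioning event. Then
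$$
\mathbb E\,Y(Y-1)=b(b-1)\rho^2/\pi\le(b\rho/\pi)^2=(\mathbb EY)^2.
$$
Chebyshev's inequality and the monotonicity of $P_j(\mathbf b)$ in $j$ now give
$$
\tfrac34\Pr(G)\le\Pr(G,\ D_0\le|R|\le D)\le P_D(\mathbf b)\Pr(|R|\ge D_0).
\tag{8}
$$

Put $\zeta=\min\{1,\rho(V+D)/D_0\}$. We have
$$
\Pr(|R|\ge D_0)\le e^{-D_0I(\zeta)}.
\tag{9}
$$
This is trivial if $\zeta=1$. Otherwise $\mathbb E|R|\le\zeta D_0$, and (9) follows from Markov's inequality applied to $\zeta^{-|R|}$.

To bound $\Pr(G)$, set $\rho'=\zeta D_0/(V+D)\le\rho$ and $u_j=\rho'(b_j+1)$. Use the concavity of $1-e^{-u}$ and the inequality $1-y\ge4^{-y}$ on $[0,1/2]$ to obtain
$$
\Pr(G)\ge\prod_j(1-e^{-\rho'b_j})
\ge\prod_j\frac{b_j}{b_j+1}(1-e^{-u_j})
\ge4^{-\sigma}e^{-\sum_jf(u_j)}.
\tag{10}
$$
The numbers $u_j$ satisfy
$$
\sum_ju_j\le\zeta D_0,\qquad\sum_j\frac1{u_j}\le\frac{\alpha D_0}\zeta.
$$
By Lemma 5, the function $y\mapsto\varphi(\sqrt y)$ is concave and nondecreasing. Apply Jensen's inequality with total weight $\alpha D_0/\zeta$, placing weight $1/u_j$ at $u_j^2$ and the remaining weight at zero. This gives
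$$
\sum_jf(u_j)\le\sum_j\frac{\varphi(u_j)}{u_j}\le\frac{\alpha D_0}\zeta\,\varphi\Big(\frac\zeta{\sqrt\alpha}\Big).
\tag{11}
$$
Combining (8)–(11) with (4) proves the lemma. ∎

**Corollary 11.** Suppose $D\to\infty$ and $V/D\to\infty$. Let $\mathcal B$ be a random family with $\mathbb E\,\sigma(\mathcal B)\le\bar\sigma$, where
$$
\bar\sigma=O(1),\qquad\bar\sigma V/D\to\infty,\qquad\limsup\bar\sigma V/D^2<1.
$$
Assume either that all members of $\mathcal B$ are always nonempty, or that $\limsup\bar\sigma<1$. Then
$$
\mathbb E\,P_D(\mathcal B)\ge\exp\big(-(1+o(1))D\,\Psi(\bar\sigma V/D^2)\big).
$$

*Proof.* Apply Theorem 8 to each outcome of $\mathcal B$, and put $\xi=D/(\bar\sigma V)=o(1)$. By Markov's inequality, $\sigma(\mathbf b)\le(1+\xi)\bar\sigma$ with probability at least $\xi/(1+\xi)$. Under either assumption, these tuples have no zero entry for large $D$, since a zero entry contributes $1$ to $\sigma(\mathbf b)$.

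Apply Lemma 10 to them with $\sigma=(1+\xi)\bar\sigma$. Then $D_0\sim D$ and $\alpha\sim\bar\sigma V/D^2$. The prefactors have logarithm $O(1+\log(1/\xi))$ in absolute value. This is negligible because $D\Psi(\bar\sigma V/D^2)\ge\gamma/\xi$. ∎

## V. Lower Bounds on the Exceptional Fraction

This section turns transversals into exceptional helper sets. The first step bounds $\sigma$ in terms of the extension degree, allowing arbitrary prime powers.

### A. The Cost of Prime Powers

For a positive integer $M$, put
$$
W(M)=\sum_p\min\{v_p(M),\,1+\log n\}.
$$
Clearly $W(M)\le\log_2M$. Splitting the sum at any $y>1$ also gives
$$
W(M)\le y(1+\log n)+\frac{\log M}{\log y}.
\tag{12}
$$

**Lemma 12.** Let $(a_i)_{i\in Z}$ be divisors of $M$, with $|Z|\le n$. Then
$$
\sum_{c\in Z}\ \sum_{p\mid a_c}\frac1{|\{j\in Z:v_p(a_j)\ge v_p(a_c)\}|}\le W(M).
$$

*Proof.* Fix $p$. The indices with any given positive valuation contribute at most $1$ together, so the total for $p$ is at most $v_p(M)$. If the indices are listed by decreasing valuation, the $i$th contributes at most $1/i$. The total is therefore also at most $1+\log n$. ∎

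For the rest of the section, put $D=d-3$ and $V=n-4$.

### B. General Degree Budgets

**Lemma 13.** Suppose $n\le d^2$, $\liminf m/d>0$, and $\ell\le L$. For every evaluation set $A$, there is a random family $\mathcal B$ on a $V$-element set such that
$$
\varepsilon(A)\ge\mathbb E\,P_D(\mathcal B),\qquad
\mathbb E\,\sigma(\mathcal B)\le(1+o(1))\,m/n.
$$

*Proof.* Choose a uniform triple $C\subseteq A$, a uniform target $c\in A\setminus C$, and a uniform $D$-subset $J$ of the remaining $V$ points. Then $(c,C\cup J)$ is a uniform instance.

Take the degrees $a_i$ of Proposition 4(b), and let $\mathcal B$ consist of the sets
$$
B_p=\{j\in A\setminus(C\cup\{c\}):v_p(a_j)\ge v_p(a_c)\}\qquad(p\mid a_c).
$$
If $J$ meets all of them, then $a_c$ divides $\operatorname{lcm}_{j\in J}a_j$. The instance is then exceptional by Proposition 4(a),(b).

Lemma 12 gives $\mathbb E\,\sigma(\mathcal B)\le W(\ell)/(n-3)$. Taking $y=m/(\log m)^2$ in (12) gives $W(\ell)\le(1+o(1))m$. ∎

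*Proof of the lower bound in Theorem 2.* By the averaging observation in Section II-A, we may replace $n$ by $\min\{n,d^2\}$. Apply Lemma 13 and Corollary 11 with $\bar\sigma\sim m/n$. The hypotheses of the theorem give
$$
\frac VD\to\infty,\qquad\frac{\bar\sigma V}D\sim\frac md\to\infty,\qquad
\limsup\bar\sigma<1,\qquad\frac{\bar\sigma V}{D^2}\sim\frac m{d^2}\le1-\eta,
$$
as required. ∎

*Proof of the lower bound in Theorem 3.* We may again assume $n\le d^2$, which does not change $\delta$. Lemma 13 and Theorem 8 give a random tuple with
$$
\varepsilon(A)\ge\mathbb E\,P_D(\mathbf b),\qquad\mathbb E\,\sigma(\mathbf b)\le(1+o(1))m/n.
$$
Put $\rho=(D-D^{2/3})/V\sim d/n$. By Chebyshev's inequality, a $\rho$-sample has more than $D$ elements with probability at most $D^{-1/3}$. Hence
$$
P_D(\mathbf b)\ge\prod_j\big(1-(1-\rho)^{b_j}\big)-D^{-1/3}.
$$

Define $x(b)=\delta(b+1)$ if $\delta>0$, and $x(b)=\rho(b+1)$ if $\delta=0$. Then $\mathbb E\sum_j1/x(b_j)\le\lambda+o(1)$. Moreover,
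$$
\kappa:=\sup_{b\ge0}\ x(b)\,\big|1-(1-\rho)^b-h_\delta(x(b))\big|\to0,
$$
where $b$ ranges over integers. Indeed, the difference tends to zero uniformly while $x(b)$ is bounded, and it is $O(e^{-x(b)/2})$ throughout.

Replacing each factor by $h_\delta(x(b_j))$ changes the product by at most $\kappa\sum_j1/x(b_j)$. Taking expectations gives
$$
\varepsilon(A)\ge\Phi_\delta(\lambda+o(1))-o(1).
$$
Continuity of $\Phi_\delta$ completes the proof. ∎

### C. Completion of the Proof of Theorem 1

Lemma 13 is insufficient near $sQ_s(n)$, because almost all targets may have no exceptional helper set. We isolate the targets that can have one.

*Proof of the lower bound in Theorem 1.* Let $\ell<sQ_s(n)$, and let $A\subseteq\mathbb F_{q^\ell}$ have $n$ points. For a fixed target $c$ and a set $H_0\subseteq A\setminus\{c\}$ with $|H_0|\le d$, a uniform instance satisfies
$$
\Pr(\text{the target is }c\text{ and }H\supseteq H_0)\ge n^{-|H_0|-1}.
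\tag{13}
$$
By (5), any fixed power of $n$ is $e^{o(\Gamma)}$.

If $s\nmid\ell$, every instance is exceptional. If some cross ratio of $A$ lies outside $\mathbb F_{q^{\ell/s}}$, then Proposition 4(a) and (13) give $\varepsilon(A)\ge n^{-5}$. We may therefore assume
$$
t:=[T(A):K]\le\ell/s<Q_s(n).
$$

*The deficient targets.* Following [4], put $S_i=[T(A):T(A\setminus\{i\})]$. For any reference triple $C$ avoiding $i$, Proposition 4(b) gives
$$
S_i=\frac{t}{\operatorname{lcm}(a_j:j\notin C\cup\{i\})}.
$$
A prime divides $S_i$ only if its largest valuation among the $a_j$ occurs at $i$ alone. Choosing $C$ to avoid any two given points shows that the $S_i$ are pairwise coprime. Their product thus divides $t<Q_s(n)$, so some $S_i$ is less than $s$.

Fix a triple $C$ avoiding one such point, and put
$$
Z=\{i\in A\setminus C:S_i<s\},\qquad z=|Z|\ge1,\qquad
M=\frac t{\prod_{i\notin C\cup Z}S_i}.
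$$
By Proposition 4(d),
$$
M\le\frac{Q_s(n)}{Q_s(n-z-3)}\le\mathfrak p^{\,z+3}.
\tag{14}
$$
For $c\in Z$, the degree $a_c$ divides $t$ and every $t/S_i$ with $i\notin C\cup Z$. Since the $S_i$ are coprime, $a_c\mid M$.

*The associated families.* For $c\in Z$, put
$$
a'_c=a_c/S_c=\gcd\big(a_c,\operatorname{lcm}(a_j:j\notin C\cup\{c\})\big).
$$
Let $\mathcal B_c$ consist of the sets
$$
B_{c,p}=\{j\in A\setminus(C\cup\{c\}):v_p(a_j)\ge v_p(a'_c)\}\qquad(p\mid a'_c).
$$
They are nonempty by the definition of $a'_c$. If a $D$-subset $J$ of $A\setminus(C\cup\{c\})$ meets all of them, then $a'_c\mid\operatorname{lcm}_{j\in J}a_j$. Consequently,
$$
[T(C\cup J\cup\{c\}):T(C\cup J)]\le S_c<s,
$$
and $(c,C\cup J)$ is exceptional.

Define
$$
\sigma_c=\sum_{p\mid a'_c}\frac1{|B_{c,p}\cap Z|+1}\ \ge\ \sigma(\mathcal B_c).
$$
The set $(B_{c,p}\cap Z)\cup\{c\}$ contains every $j\in Z$ with $v_p(a'_j)\ge v_p(a'_c)$. Lemma 12, applied to the divisors $a'_c$ of $M$, therefore gives
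$$
\sum_{c\in Z}\sigma_c\le W(M).
\tag{15}
$$
We split at $z_0=(n/d)^2/(\log n)^4$.

*Case 1: $z\le z_0$.* By (14), (15), and $W(M)\le\log_2M$, some $c\in Z$ has $\sigma_c=O(\log n)$. At most $\sigma_c$ members of $\mathcal B_c$ are disjoint from $Z$, and we choose one point from each of them. Apply Corollary 9 to the intersections of the other members with $Z\setminus\{c\}$. Together these choices give a transversal of size
$$
\tau\le\sigma_c+\sqrt{2z\sigma_c}
=O\!\left(\log n+\frac{n/d}{(\log n)^{3/2}}\right).
$$
For large $d$ we have $\tau\le D$. Apply (13) to the union of this transversal and $C$. By (5),
$$
\varepsilon(A)\ge n^{-\tau-4}=e^{-o(n/d)}=e^{-o(\Gamma)}.
$$

*Case 2: $z>z_0$.* Take $y=z/(\log n)^2$ in (12). Since $n/d\ge d^\eta$,
$$
\log y\ge(2-o(1))\log(n/d).
$$
Together with (14), this gives
$$
W(M)\le o(z)+\frac{(z+3)\log\mathfrak p}{\log y}\le(\beta+o(1))z.
$$
Choose $c$ uniformly from $Z$. By (15), Corollary 11 applies to the family $\mathcal B_c$ of nonempty sets, with $\bar\sigma=\beta+o(1)$. Hence some $c\in Z$ satisfies
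$$
P_D(\mathcal B_c)\ge e^{-(1+o(1))\Gamma}.
$$
Given that an instance has target $c$ and $H\supseteq C$, the set $H\setminus C$ is a uniform $D$-subset of the other $V$ points. Thus (13) gives
$$
\varepsilon(A)\ge n^{-4}P_D(\mathcal B_c)\ge e^{-(1+o(1))\Gamma}.
$$
Together with Section III-C, this proves Theorem 1. ∎

## VI. Conclusion

For $d^{1+\eta}\le n\le(1-\eta)d^2$ and large $d$, the formula $sQ_s(n)$ remains exact when a small fraction of repairs may miss the cut-set bound. Theorem 1 determines the critical fraction to first order in the exponent. Theorems 2 and 3 describe the tradeoff at smaller degrees.

When $q$ is prime, the results also hold for nonlinear repair. This is because [4, Section VII] converts any scheme meeting the cut-set bound into a linear one, instance by instance.

Several cases remain open. Theorem 1 does not cover $n=d^{1+o(1)}$ or $n\ge(1-o(1))d^2$. For $m=\Theta(d^2)$, we have not shown that Theorem 2 is sharp when $m>0.44d^2$ or $n>d^2$, since the design in Lemma 7 may then have too few lines. Finally, our results are asymptotic and optimize over $\ell\le L$. The exact maximum of $N^{(d)}_{\rm cs}(A)$ at a prescribed degree, which depends on the factorization of $\ell$, is still unknown in general.
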